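\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=false, pdfborder={0 0 0}]{hyperref}

\newcommand*{\Reals}{\mathbb{R}}
\newcommand*{\Ints}{\mathbb{Z}}
\renewcommand*{\O}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\bibpunct{(}{)}{;}{a}{}{,}

\title{The number of usable knots in neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An $\Reals \to \Reals^p$ rectified linear unit network with hidden widths $n_1, \dots, n_l$ has up to about $N = n_1 \cdots n_l$ knots, but generally far fewer parameters with which to place them.
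We ask how many of these knots can be put to use on a given smooth function.
For one output, we find the exact asymptotic value of the best approximation error as the widths grow, at every depth and in every $L^r$ norm.
A deep network matches the best spline with $N$ free knots precisely when the target is convex or concave.
Otherwise the last hidden layer imposes a loss, which we give in closed form.
For any fixed number of outputs, the network is asymptotically at least as accurate as the best spline with $N/2$ free knots, and the fraction $1/2$ is sharp.
If the last layer has width only polynomial in $p$, however, the usable fraction can fall to about $(\log p)/p$.
One consequence is that optimal fits to smooth, non-affine convex functions have asymptotically the largest number of knots that the architecture allows.
\end{abstract}

\section{Introduction}

A basic question in the design of a neural network is whether a proposed size is adequate for the function to be modeled.
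For rectified linear unit networks with one input, the model is a linear spline, and a natural first step is to count its knots.
\citet{Chen16} proved that an $\Reals \to \Reals^p$ network with hidden widths $n_1, \dots, n_l$ has at most $\prod_i (n_i + 1) - 1$ knots, and that this number is attained unless some layer is very narrow; see also \citet{Serra18}.
For wide layers, the bound is asymptotic to
\[
    N := n_1 \cdots n_l.
\]
Chen proposed it as an advance test of whether an architecture is large enough for a task.
He also observed that it does not depend on $p$, and he considered it unlikely that networks fitted to data would come near it.

A count of knots can rule an architecture out, but it cannot rule one in.
With $l$ layers of width $n$, about $n^l$ knots are controlled by about $l n^2$ parameters, and the known extremal networks are sawtooth waves.
It is thus not clear how many knots such a network can place where a given function needs them.

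Earlier work addresses this question at the level of rates.
\citet{Yarotsky17}, \citet{Safran17}, and \citet{Petersen18} turned knot counts into lower bounds on the error for smooth targets.
\citet{Daubechies22} showed that networks reproduce every spline whose number of knots is a small constant times the number of parameters.
Faster convergence is known for polynomials \citep{Yarotsky17,Lu21} and analytic functions \citep{Lai26}, and \citet{Nagler26} found the optimal worst-case rate on H\"older balls.
These bounds hold up to constant or logarithmic factors in the width and depth.
They do not say how many free knots a particular architecture is worth on a particular function.

We answer this question asymptotically, and we find that the answer involves an obstruction that neither knots nor parameters detect.
Each neuron of the last hidden layer has a fixed vector of output weights, so all the knots that it creates bend the model in the same direction.
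This obstruction costs an explicit constant factor for one output, and an unbounded factor for many.

To state the results, fix $1 \le r \le \infty$ and a norm $|\cdot|$ on $\Reals^p$.
For $f : [0, 1] \to \Reals^p$, let $E(f)$ be the infimum of the $L^r[0,1]$ error $\|f - S\|_r$ over all networks $S$ with hidden widths $n_1, \dots, n_l$.
Set
\[
    \frac{1}{\tau} := 2 + \frac{1}{r}, \qquad
    \frac{1}{\kappa} := 4 + \frac{1}{r}, \qquad
    c_r := \min_{b \in \Reals} \left\| \frac{t^2}{2} - b \right\|_{L^r[-1/2,\, 1/2]},
\]
so that $c_1 = 1/32$, $c_2 = 1/\sqrt{720}$, and $c_\infty = 1/16$.
We write $\|y\|_\tau := (\int_0^1 |y|^\tau)^{1/\tau}$ and $y_\pm := \max(0, \pm y)$.
Our benchmark is the classical fact that the best linear spline with $K$ free knots has error asymptotic to $c_r \|f''\|_\tau K^{-2}$ \citep[see][for scalar $f$]{Burchard75,McClure75}.

In the first two theorems, the depth $l \ge 2$ and an integer $s \ge 2$ are fixed, and the widths vary so that
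\begin{equation}
    \label{eq:widths}
    \min_i n_i \to \infty, \qquad N^2 = \O\big((n_1 n_2)^s\big).
\end{equation}
For comparable widths, $s = l$ suffices.

\begin{theorem}
    \label{thm:scalar}
    Under~\eqref{eq:widths}, every $C^s$ function $f : [0, 1] \to \Reals$ satisfies
    \begin{equation}
        \label{eq:law}
        \lim N^2 E(f) = \Lambda(f) := c_r \left( \|f''_+\|_\tau^\kappa + \|f''_-\|_\tau^\kappa \right)^{1/\kappa}.
    \end{equation}
\end{theorem}

The spline constant is the same expression with $\kappa$ replaced by $\tau$.
The ratio of the two is $1$ if and only if $f$ is convex or concave, and it rises to $4$ when the two terms are equal.
The network is therefore worth between $N/2$ and $N$ free knots.
This range persists for curves, although they may bend in infinitely many directions.

\begin{theorem}
    \label{thm:vector}
    Under~\eqref{eq:widths}, every $C^s$ function $f : [0, 1] \to \Reals^p$ satisfies
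    \[
        c_r \|f''\|_\tau \le \liminf N^2 E(f) \le \limsup N^2 E(f) \le 4 c_r \|f''\|_\tau.
    \]
    For every $p$ and every norm, each of the two bounds is attained by a non-affine $f$.
\end{theorem}

The output dimension reappears when we ask how wide the last layer must be.

\begin{theorem}
    \label{thm:outputs}
    For each $l \ge 2$, there are positive constants $c, C, n_0$ with the following property.
    Give $\Reals^p$ the maximum norm, fix $n_l = n \ge \max(p^2, n_0)$, and let $n_1 = \dots = n_{l-1} \to \infty$.
    Then every $C^\infty$ function $f : [0,1] \to \Reals^p$ with $\|f''\|_\infty \le 1$ satisfies
    \[
        \limsup N^2 E(f) \le C \left(1 + \frac{p \log \log n}{\log n}\right)^2,
    \]
    and some such function satisfies
    \[
        \liminf N^2 E(f) \ge c \left(1 + \frac{p}{\log n}\right)^2.
    \]
\end{theorem}

Thus, to guarantee that a constant fraction of the knots is usable, a last layer of width $2^{\Omega(p)}$ is necessary, and one of width $2^{\O(p \log p)}$ is sufficient.

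Section~\ref{sec:overview} collects the elementary facts that we need.
The lower and upper bounds in Theorems~\ref{thm:scalar} and~\ref{thm:vector} are proved in Sections~\ref{sec:lower} and~\ref{sec:tight}, and Theorem~\ref{thm:outputs} is proved in Section~\ref{sec:outputs}.
Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Brief overview of networks and splines}
\label{sec:overview}

\subsection{Description of the networks}

\begin{definition}
    Let $\sigma(x) := \max(0, x)$, applied componentwise.
    A \emph{network} with hidden widths $n_1, \dots, n_l$ is a function
    $S = A_{l+1} \circ \sigma \circ A_l \circ \dots \circ \sigma \circ A_1$,
    where the maps $A_i$ are affine and $A_i$ takes values in $\Reals^{n_i}$ for $i \le l$.
    The columns of the linear part of $A_{l+1}$ are the \emph{output weights} of the last-layer neurons.
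    A function of the input is \emph{available} after layer $i$ if it is an affine function of the outputs of that layer.
\end{definition}

No bound is placed on the weights, and neurons may be left unused.
We rely on four standard operations.
First, networks of equal depth can be added, and their widths add.
Second, a bounded scalar function $y$ can be \emph{carried} through a layer by one neuron, since $y = \sigma(y + b) - b$ for large $b$.
Third, given nodes $0 = x_0 < \dots < x_m = 1$, the $m$ neurons $\sigma(x - x_j)$, $j < m$, make every linear spline on these nodes available on $[0,1]$.
Fourth, if $\varphi$ is a scalar network, then its \emph{homogenization}
\[
    (u, \beta) \mapsto \beta \varphi(u / \beta), \qquad 0 \le u \le \beta,
\]
with value $0$ at the origin, is a two-input network with one more neuron per layer.
It is obtained by carrying $\beta$ and multiplying every bias by $\beta$.

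\subsection{Blocks and knots}

\begin{definition}
    The \emph{blocks} of a one-input network are the maximal subintervals of $[0, 1]$ on which all outputs of layer $l - 1$ are affine.
\end{definition}

On an interval where its argument is affine, a neuron switches on or off at most once.
Induction on the layers gives the bound of \citet{Chen16}: there are at most
\[
    M := \prod_{i=1}^{l-1} (n_i + 1)
\]
blocks, and at most $M (n_l + 1)$ linear pieces.

\subsection{Splines in two hidden layers}

The following is a version of a known construction \citep{Daubechies22,Shen19}.
We include a proof because we need unequal widths.

\begin{lemma}
    \label{lem:two-layer}
    Every scalar linear spline on the uniform partition of $[0, 1]$ into $k_1 k_2$ cells is a network with hidden widths $k_1$ and $24 k_2$.
\end{lemma}

\begin{proof}
    Write the spline as $\sum_i b_i \, \sigma(1 - |k_1 k_2 x - i|)$, and write $i = \alpha k_2 + \rho$ with $0 \le \rho < k_2$.
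    Sort the terms into $8 k_2$ groups according to $\rho$, the residue of $\alpha$ modulo $4$, and the sign of $b_i$.
    For one group, define splines $u, w$ with nodes in $\Ints / k_1$ as follows.
    For each member $i$, put $(u, w) = |b_i| (k_1 k_2 x - i, 1)$ at the three nodes $(\alpha - 1)/k_1$, $\alpha / k_1$, and $(\alpha + 1)/k_1$.
    Put $(u, w) = 0$ at all other nodes.

    The three nodes enclose the support of term $i$, and between them $\sigma(w - |u|)$ is the absolute value of that term.
    On any other cell, $(u, w)$ vanishes at one end and satisfies $|u| \ge w$ at the other, so $\sigma(w - |u|) = 0$.
    Since $w \ge 0$, we have $\sigma(w - |u|) = \sigma(u + w) - 2 \sigma(u) + \sigma(u - w)$.
    Each group therefore takes three neurons in the second layer.
\end{proof}

\section{Lower bound on the error}
\label{sec:lower}

We first show that a knot bending the wrong way is of no use.
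We then count the knots that can bend the right way.
Throughout, $\xi$ and $\xi_i$ denote linear functionals on $\Reals^p$ of norm at most one, and $f$ and $S$ are continuous.

\begin{lemma}
    \label{lem:concave}
    Consider at most $K$ intervals with disjoint interiors, lengths $h_i$, and union $\Omega$.
    Suppose that inside interval $i$, we have $(\xi_i f)'' \ge \mu_i \ge 0$ and $\xi_i S$ is concave.
    Then
    \[
        \|f - S\|_{L^r(\Omega)} \ge \frac{c_r}{K^2} \Big( \sum_i \mu_i^\tau h_i \Big)^{1/\tau}.
    \]
\end{lemma}

\begin{proof}
    We claim that $e(t) = t^2/2 - \varphi(t)$ has norm at least $c_r$ in $L^r[-1/2, 1/2]$ whenever $\varphi$ is continuous and concave.
    Averaging $e(t)$ with $e(-t)$ does not increase the norm, so assume that $\varphi$ is even.
    On $[0, 1/2]$, the function $e$ is then $t^2/2$ plus a nondecreasing function.
    If $t_0$ minimizes $|e|$ there, it follows that
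    \[
        |e(t)| \ge |e(t) - e(t_0)| \ge |t^2 - t_0^2| / 2,
    \]
    which proves the claim.

    On interval $i$, the function $\xi_i (f - S)$ is $\mu_i x^2 / 2$ minus a concave function.
    By scaling, its $L^r$ norm there is at least $y_i := c_r \mu_i h_i^{1/\tau}$.
    H\"older's inequality gives $\|y\|_{\ell^\tau} \le K^2 \|y\|_{\ell^r}$, as required.
\end{proof}

\begin{lemma}
    \label{lem:signs}
    Let $I_1, \dots, I_J$ be intervals with disjoint interiors and union $\Omega$, each labeled $+$ or $-$.
    Suppose that $\pm (\xi f)'' \ge \mu_j \ge 0$ inside $I_j$, according to its label.
    Let $B_\pm := (\sum \mu_j^\tau |I_j|)^{1/\tau}$, summed over the intervals with that label.
    If the blocks of a network $S$ divide the $I_j$ into a total of $m$ subintervals, then
    \[
        \|f - S\|_{L^r(\Omega)} \ge \frac{c_r (B_+^\kappa + B_-^\kappa)^{1/\kappa}}{m^2 (n_l + 2)^2}.
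    \]
\end{lemma}

\begin{proof}
    Let $m_\pm$ count the subintervals with each label, and let $n_\pm$ count the output weights $a$ with $\pm \xi a > 0$.
    In a subinterval labeled $+$, a neuron with $\xi a \le 0$ contributes a concave function to $\xi S$.
    Each of the other $n_+$ neurons switches at most once.
    The intervals labeled $+$ thus split into at most $K_+ := m_+ (n_+ + 1)$ pieces on which $\xi S$ is concave.
    Likewise, those labeled $-$ split into at most $K_- := m_- (n_- + 1)$ pieces on which $-\xi S$ is concave.
    By the Cauchy--Schwarz inequality,
    \begin{equation}
        \label{eq:roots}
        \sqrt{K_+} + \sqrt{K_-} \le \sqrt{m (n_l + 2)}.
    \end{equation}
    Let $E_\pm$ be the errors on the two families of intervals.
    Lemma~\ref{lem:concave} gives $c_r B_\pm \le E_\pm K_\pm^2$.
    Since $1/\kappa = 1/r + 4$, H\"older's inequality yields
    \[
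        c_r \|(B_+, B_-)\|_{\ell^\kappa} \le \|(E_+, E_-)\|_{\ell^r} \big( \sqrt{K_+} + \sqrt{K_-} \big)^4,
    \]
    and~\eqref{eq:roots} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:scalar} and~\ref{thm:vector}]
    Fix $\eta > 0$, and divide $[0, 1]$ into $J$ equal intervals $I_j$.
    For scalar $f$, apply Lemma~\ref{lem:signs} to those intervals with $\mu_j := \min_{I_j} |f''| > 0$.
    Then $m \le M + J$, and $B_\pm \to \|f''_\pm\|_\tau$ as $J \to \infty$.
    Hence, for some $J$ depending only on $f$, $r$, and $\eta$, and for all widths,
    \begin{equation}
        \label{eq:lower}
        E(f) \ge (\Lambda(f) - \eta)_+ \prod_{i=1}^l (n_i + J + 2)^{-2}.
    \end{equation}

    For general $p$, choose $\xi_j$ with $\xi_j f'' = |f''|$ at the midpoint of $I_j$.
    Keep the intervals with $\mu_j := \min_{I_j} \xi_j f'' > 0$.
    For a fixed large $J$, Lemma~\ref{lem:concave} shows that every linear spline $S$ with at most $K$ pieces satisfies
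    \begin{equation}
        \label{eq:spline-lower}
        \|f - S\|_r \ge (c_r \|f''\|_\tau - \eta) (K + J)^{-2}.
    \end{equation}
    Take $K = M (n_l + 1)$.
    Both bounds follow by letting the widths grow and then letting $\eta \to 0$.
\end{proof}

\section{Tightness of the lower bound}
\label{sec:tight}

The construction has two parts.
Almost all neurons are spent on a piecewise quadratic function whose second derivative is close to $f''$ (Lemmas~\ref{lem:draw} and~\ref{lem:quadratic}).
The main constraint is that all pieces must share the same neurons in the middle layers, since dividing these layers among the pieces would lose a constant factor in each.
The remaining neurons remove the difference between this function and $f$ (Lemmas~\ref{lem:polynomial} and~\ref{lem:coarse}), and for that purpose a coarse estimate suffices.
Second derivatives of piecewise polynomials are taken piece by piece.

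We begin with the last layer.

\begin{definition}
    A list $a_1, \dots, a_d \in \Reals^p$ \emph{draws} $w \in \Reals^p$ \emph{with error} $\varepsilon$ if there are thresholds $t_i \in [0, 1]$ and a vector $b$ such that
    \begin{equation}
        \label{eq:draw}
        e(t) := \frac{w t^2}{2} - b - \sum_{i=1}^d a_i \sigma(t - t_i)
    \end{equation}
    satisfies $\|e\|_r \le \varepsilon$.
\end{definition}

\begin{lemma}
    \label{lem:draw}
    (a) A list containing $T$ disjoint sublists, each with sum $w / T$, draws $w$ with error $c_r |w| T^{-2}$.

    (b) Let $w \in \Ints^m$ have an odd first coordinate, and let all of its coordinates be at most $W \le 2R$ in absolute value.
    Then $Z = \{-R, \dots, R\}^m$ contains at least $(2R + 1 - W)^m / 2$ disjoint pairs with sum $w$.
\end{lemma}

\begin{proof}
    (a) Give sublist $j$ the threshold $(j - 1/2)/T$, and give all other entries the threshold $1$.
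    On $[0, 1]$,
    \[
        \frac{t^2}{2} - \frac{1}{T} \sum_{j=1}^T \sigma\left(t - \frac{j - 1/2}{T}\right)
        = \frac{1}{2} \operatorname{dist}(t, \Ints / T)^2.
    \]
    The distance from this function to the constants in $L^r$ is $c_r T^{-2}$.

    (b) The map $z \mapsto w - z$ is an involution of $Z \cap (w - Z)$ without fixed points, and this set has at least $(2R + 1 - W)^m$ elements.
\end{proof}

The next lemma repeats the last-layer pattern on almost the maximal number of blocks.
It builds on the composition of sawtooth waves \citep{Montufar14,Telgarsky16,Chen16} and on the telescoping formula for the parabola \citep{Yarotsky17,Lu21}.

\begin{lemma}
    \label{lem:quadratic}
    Let $l \ge 2$, and let the intervals $I_1, \dots, I_J$ partition $[0,1]$.
    Let $g : [0, 1] \to \Reals^p$ be continuous, with $g'' = \gamma_j w_j$ on $I_j$, where $\gamma_j > 0$.
    Suppose that one list $a_1, \dots, a_d$ draws each $w_j$ with error $\varepsilon_j > 0$, and that each $w_j$ is the sum of a sublist of $z_1, \dots, z_{d'}$.
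    If $n_l \ge d + d' + p$ and $k_i := n_i - 3J - p \ge 1$ for $i < l$, then
    \[
        E(g) \le \frac{\|y\|_\tau}{(k_1 \cdots k_{l-1})^2},
    \]
    where $y$ is the step function with value $y_j := \gamma_j \varepsilon_j$ on $I_j$.
\end{lemma}

\begin{proof}
    \emph{The first layer.}
    Shorten the intervals slightly to closed intervals $I_j'$, leaving a gap between each two neighbors.
    Divide $I_j'$ into $m_j$ cells of equal length $h_j$, where $m_j$ is the least even integer not less than $k_1 |I_j| y_j^\tau / \|y\|_\tau^\tau$.
    Then
    \begin{equation}
        \label{eq:mesh}
        h_j \le \|y\|_\tau^\tau / (k_1 y_j^\tau).
    \end{equation}
    There are at most $k_1 + 3J$ cells and gaps, so the first layer can make all splines on this partition available.

    Among these splines, let $L$ be the interpolant of $g$.
    Let $\chi_j$ equal $1$ on $I_j'$ and $0$ on the other shortened intervals.
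    Let $\zeta_1$ take the values $0, 1, 0, \dots, 1, 0$ at the nodes of each $I_j'$; it vanishes on the gaps.
    Put
    \[
        \beta_j := \gamma_j h_j^2, \qquad \beta := \sum_j \beta_j \chi_j, \qquad u_1 := \beta \zeta_1.
    \]
    The function $u_1$ is also a spline on this partition, because $\beta$ varies only where $\zeta_1 = 0$.
    With $Q(t) := t (1 - t)/2$, we have
    \begin{equation}
        \label{eq:first-layer}
        g = L - w_j \beta Q(\zeta_1) \quad \text{on } I_j'.
    \end{equation}

    \emph{The middle layers.}
    On the uniform partition of $[0,1]$ into $k$ cells, let $\omega_k$ be the sawtooth wave with nodal values $0, 1, 0, \dots$, and let $\psi_k \ge 0$ be the interpolant of $Q$.
    Then
    \begin{equation}
        \label{eq:telescope}
        Q = \psi_k + k^{-2} \, Q \circ \omega_k.
    \end{equation}
    For $i = 2, \dots, l - 1$, put $\zeta_i := \omega_{k_i}(\zeta_{i-1})$ and $u_i := \beta \zeta_i$.
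    Layer $i$ contains the $k_i$ neurons
    \[
        \sigma(u_{i-1} - \nu \beta / k_i) = \beta \sigma(\zeta_{i-1} - \nu / k_i), \qquad \nu = 0, \dots, k_i - 1.
    \]
    These make both $u_i$ and $\beta \psi_{k_i}(\zeta_{i-1})$ available.
    Write $K := k_2 \cdots k_{l-1}$, with empty products equal to one, and define
    \[
        D := \sum_{i=2}^{l-1} \frac{\beta \psi_{k_i}(\zeta_{i-1})}{(k_2 \cdots k_{i-1})^2} + \frac{u_{l-1}}{2 K^2}.
    \]
    A further $p + J + 1$ neurons in each middle layer carry $L$, the $\chi_j$, and the partial sum of $D$.
    Thus $L$, $\chi_j$, $u_{l-1}$, and $D$ are available after layer $l - 1$.
    The last two are nonnegative and vanish on the gaps.
    By~\eqref{eq:first-layer} and~\eqref{eq:telescope},
    \begin{equation}
        \label{eq:decomposition}
        g = L - w_j D + K^{-2} \beta_j w_j \zeta_{l-1}^2 / 2 \quad \text{on } I_j'.
    \end{equation}

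    \emph{The last layer.}
    Let $t_{ij}$, $b_j$, and $e_j$ be the data in~\eqref{eq:draw} for $w_j$.
    Write $w_j = \sum_{i \in U_j} z_i$, and choose $H \ge \max D$.
    The function
    \begin{align*}
        S := {} & L + K^{-2} \sum_j \beta_j b_j \chi_j
        - \sum_{i=1}^{d'} z_i \, \sigma\Big(D - H \sum_{j \,:\, i \notin U_j} \chi_j\Big) \\
        & + K^{-2} \sum_{i=1}^d a_i \, \sigma\Big(u_{l-1} - \sum_j \beta_j t_{ij} \chi_j\Big)
    \end{align*}
    takes $p + d' + d$ neurons in layer $l$.
    By~\eqref{eq:decomposition},
    \[
        g - S = K^{-2} \beta_j \, e_j(\zeta_{l-1}) \quad \text{on } I_j'.
    \]

    The function $\zeta_{l-1}$ maps each of its linear pieces in $I_j'$ onto $[0, 1]$.
    Using~\eqref{eq:mesh} and $1 - 2\tau = \tau / r$, we find that the error on $I_j'$ is at most
    \[
        |I_j|^{1/r} K^{-2} h_j^2 y_j \le (k_1 K)^{-2} \|y\|_\tau^{2\tau} \big( |I_j| y_j^\tau \big)^{1/r}.
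    \]
    The $\ell^r$ norm of the right-hand side over $j$ is $(k_1 K)^{-2} \|y\|_\tau$.
    On each gap, $S$ is affine, so the pointwise error exceeds the larger of its two endpoint values by at most a constant times the squared length of the gap.
    Letting the gaps shrink proves the lemma, for finite and infinite $r$ alike.
\end{proof}

We turn to the coarse estimate.
In the next lemma, a network with no hidden layers is an affine map.

\begin{lemma}
    \label{lem:polynomial}
    For integers $d \ge 2$ and $m \ge 0$, there is a constant $C$ with the following property.
    Let $g : [0, 1] \to \Reals$ be continuous, and a polynomial of degree at most $d$ on each cell of a partition with mesh $h$.
    For any positive integers $k_1, \dots, k_m$, there are a vector $Y$ of at most $C$ linear splines on this partition and a network $\Psi$ with hidden widths at most $C k_1, \dots, C k_m$ such that
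    \[
        \|g - \Psi \circ Y\|_\infty \le \frac{C h^2 \|g''\|_\infty}{(k_1 \cdots k_m)^2}.
    \]
\end{lemma}

\begin{proof}
    We use induction on $m$.
    For $m = 0$, take the linear interpolant $L$ of $g$.

    Let $m \ge 1$, and put $\varphi_a(t) := t^a - t$ for $a = 2, \dots, d$.
    Apply the inductive hypothesis to $\varphi_a$, with the uniform partition into $k_1$ cells and the integers $k_2, \dots, k_m$.
    One additional layer of $k_1$ neurons supplies the splines.
    This gives a network $\tilde\varphi_a$ with $m$ hidden layers, widths $\O(k_i)$, and uniform error $\O((k_1 \cdots k_m)^{-2})$.
    By subtracting an affine function, we may assume that $\tilde\varphi_a(0) = \tilde\varphi_a(1) = 0$.
    Homogenization then shows that
    \[
        G_a(u, v) := (u + v) \, \tilde\varphi_a\big(v / (u + v)\big), \qquad u, v \ge 0,
    \]
    is a network of widths $\O(k_i)$ that vanishes when $u = 0$ or $v = 0$.

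    On cell $[x_j, x_{j+1}]$, with local coordinate $t \in [0, 1]$, we can write $g - L = \sum_a b_{aj} \varphi_a(t)$.
    Equivalence of norms on polynomials gives $|b_{aj}| = \O(h^2 \|g''\|_\infty)$.
    Fix $a$, a sign, and a residue $\rho$ modulo $3$.
    With $H_j$ the hat function at $x_j$, define
    \[
        u := \sum_{j \equiv \rho} (b_{aj})_\pm H_j, \qquad
        v := \sum_{j \equiv \rho} (b_{aj})_\pm H_{j+1}.
    \]
    On a cell with index $j \equiv \rho$, we have $G_a(u, v) = (b_{aj})_\pm \tilde\varphi_a(t)$.
    On cells with index $\rho + 1$ modulo $3$, we have $u = 0$, and on the remaining cells, $v = 0$.
    Adding these $6(d - 1)$ networks to $L$ with their signs yields $L + \sum_a b_{aj} \tilde\varphi_a(t)$ on every cell, which has the required accuracy.
\end{proof}

\begin{lemma}
    \label{lem:coarse}
    Let $l \ge 1$, let all widths tend to infinity, and give $\Reals^p$ the maximum norm.

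    (a) If $g$ is a continuous piecewise polynomial of degree at most $d$, then
    $\limsup N^2 E(g) \le C p^{2l} \|g''\|_\infty$, where $C$ depends only on $d$ and $l$.

    (b) If $l = 1$ or~\eqref{eq:widths} holds, then $\limsup N^2 E(g) \le C' \|g\|_{C^s}$ for all $g \in C^s$, where $C'$ does not depend on $g$.
\end{lemma}

\begin{proof}
    Giving each output $\lfloor n_i / p \rfloor$ neurons of layer $i$ reduces both parts to $p = 1$.

    (a) Refine the uniform partition into $\lfloor n_1 / 2 \rfloor$ cells by the breakpoints of $g$.
    For large $n_1$, the first layer makes all splines on this partition available.
    Apply Lemma~\ref{lem:polynomial} to the other $l - 1$ layers.

    (b) For $l = 1$, use linear interpolation.
    Otherwise, Lemma~\ref{lem:two-layer} lets the first two layers compute any bounded number of splines on a uniform partition with mesh $h = \O(1 / (n_1 n_2))$.
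    On each cell, interpolate $g$ by a polynomial of degree $s - 1$ at $s$ equally spaced points, including the endpoints.
    The result is continuous, is within $\O(h^s \|g\|_{C^s})$ of $g$, and has second derivative $\O(\|g\|_{C^s})$.
    Apply Lemma~\ref{lem:polynomial} to it with the other $l - 2$ layers.
    The total error is $\O((h^s + N^{-2}) \|g\|_{C^s})$, and $h^s = \O(N^{-2})$ by~\eqref{eq:widths}.
\end{proof}

For any other norm on $\Reals^p$, only the constants in Lemma~\ref{lem:coarse} change.
We can now finish the first two theorems.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:scalar} and~\ref{thm:vector}]
    Let $\Gamma(f)$ denote the claimed bound, namely $\Lambda(f)$ or $4 c_r \|f''\|_\tau$.
    We first prove, assuming only that all widths tend to infinity, that
    \begin{equation}
        \label{eq:quadratic-case}
        \limsup N^2 E(g) \le \Gamma(g)
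    \end{equation}
    for continuous piecewise quadratic $g$ such that $g''$ takes values in a certain dense subset of $\Reals^p$.

    For Theorem~\ref{thm:scalar}, the subset is $\Reals \setminus \{0\}$.
    In Lemma~\ref{lem:quadratic}, take $w_j = \pm 1$ and $(z_1, z_2) = (1, -1)$.
    Put
    \[
        B_\pm := \|g''_\pm\|_\tau, \qquad
        \theta_\pm := \frac{B_\pm^\kappa}{B_+^\kappa + B_-^\kappa}, \qquad
        T_\pm := \lfloor \theta_\pm (n_l - 3) \rfloor,
    \]
    and omit a sign if it does not occur.
    The list with $T_\pm$ copies of $\pm 1 / T_\pm$ draws $\pm 1$ with error $c_r T_\pm^{-2}$.
    Since $\tau (1 - 2\kappa) = \kappa$, Lemma~\ref{lem:quadratic} gives
    \[
        \limsup N^2 E(g)
        \le c_r \Big( \sum_\pm B_\pm^\tau \theta_\pm^{-2\tau} \Big)^{1/\tau}
        = c_r (B_+^\kappa + B_-^\kappa)^{2 + 1/\tau}
        = \Lambda(g).
    \]

    For Theorem~\ref{thm:vector}, the subset consists of the vectors $\gamma w$, where $\gamma > 0$ and $w \in \Ints^p$ has an odd first coordinate.
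    Take $z_j = w_j$.
    Let $W$ bound all coordinates of the $w_j$ in absolute value, fix an integer $R \ge W$, and take as many copies of $\{-R, \dots, R\}^p$ as fit in a list of length $n_l - J - p$.
    By Lemma~\ref{lem:draw}(b), this list contains $T$ disjoint pairs with sum $w_j$ for each $j$, where $T$ is independent of $j$ and
    \[
        \frac{T}{n_l} \to \frac{1}{2} \left(1 - \frac{W}{2R + 1}\right)^p.
    \]
    After division by $T$, the list draws each $w_j$ with error $c_r |w_j| T^{-2}$.
    Applying Lemma~\ref{lem:quadratic} and then letting $R \to \infty$ proves~\eqref{eq:quadratic-case}.

    Now let $f \in C^s$, let $P$ be a polynomial of degree at most $d \ge 2$, and let $g$ be as above.
    Write $f = g + (P - g) + (f - P)$, and give the three terms the fractions $1 - 2\delta$, $\delta$, and $\delta$ of each layer.
    Scaling the widths preserves~\eqref{eq:widths}.
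    Therefore,~\eqref{eq:quadratic-case} and Lemma~\ref{lem:coarse} give
    \[
        \limsup N^2 E(f) \le \frac{\Gamma(g)}{(1 - 2\delta)^{2l}}
        + C_{d, \delta} \|P'' - g''\|_\infty + C_\delta \|f - P\|_{C^s}.
    \]
    Neither constant depends on $g$ or on its number of pieces, and $C_\delta$ does not depend on $P$.
    Moreover, $\Gamma$ is continuous under uniform convergence of second derivatives.
    Let $g'' \to P''$ uniformly, then let $P \to f$ in $C^s$, and finally let $\delta \to 0$.
    This proves both upper bounds.

    For the last assertion of Theorem~\ref{thm:vector}, let $f = f_0 v$ with $f_0$ scalar and $|v| = 1$.
    A functional $\xi$ with $\xi v = 1$ shows that $E(f) = E(f_0)$.
    By Theorem~\ref{thm:scalar}, $f_0 = x^2$ attains the lower bound and $f_0 = (x - 1/2)^3$ attains the upper bound.
\end{proof}

The theorems settle the size needed for a scalar task, and they force accurate models to have many knots.

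\begin{corollary}
    \label{cor:size}
    Let $l \ge 2$, and suppose that $f$ is not affine.

    (a) If $f \in C^l$ is scalar, then the least number of neurons with which $l$ hidden layers achieve error $\varepsilon$ is asymptotic to $l (\Lambda(f) / \varepsilon)^{1/(2l)}$ as $\varepsilon \to 0$.

    (b) In the setting of Theorem~\ref{thm:vector}, networks with error $(1 + o(1)) E(f)$ have at least $(1/2 - o(1)) N$ knots.
    If $f$ is scalar and convex or concave, they have $(1 + o(1)) N$ knots.
\end{corollary}

\begin{proof}
    For (a), Theorem~\ref{thm:scalar} with equal widths gives the upper bound.
    The lower bound follows from~\eqref{eq:lower} and the inequality of arithmetic and geometric means.
    For (b), compare~\eqref{eq:spline-lower} with the upper bounds in Theorems~\ref{thm:vector} and~\ref{thm:scalar}, respectively.
\end{proof}

\begin{remark}
    If the widths are nonincreasing, then $n_1 n_2$ is the order of the number of parameters.
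    At fixed depth, the worst-case uniform error on the unit ball of $C^s$ is then at least of order $(n_1 n_2)^{-s}$, up to logarithms \citep{Yarotsky17}.
    The second condition in~\eqref{eq:widths} says that this limitation is no more severe than the one imposed by the knots.
\end{remark}

\section{Networks with many outputs}
\label{sec:outputs}

The proof of Theorem~\ref{thm:vector} makes one knot in an arbitrary direction out of two neurons, but it uses a list of output weights whose length is exponential in $p$.
We now show that a shorter list must spend many neurons on each knot.

\begin{proof}[Proof of Theorem~\ref{thm:outputs}]
    \emph{Lower bound.}
    Choose disjoint closed intervals $I_v \subset [0,1]$ of length $2^{-p-1}$, one for each $v \in \{-1, 1\}^p$.
    Choose a smooth $f$ with $f'' = v$ on $I_v$ and $\|f''\|_\infty \le 1$.
    Put $k := \lfloor (p - 1) / (2 \log_2 n) \rfloor$.

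    Given a network $S$, call $v$ \emph{reachable} if the span of at most $k$ of its output weights meets the open orthant containing $v$.
    Since $p$ hyperplanes cut $\Reals^k$ into at most $\sum_{j \le k} \binom{p}{j} \le (p + 1)^k$ regions, the number of reachable $v$ is at most
    \[
        n^k (p + 1)^k \le n^{2k} \le 2^{p-1}.
    \]
    The intervals $I_v$ with unreachable $v$ therefore have total length at least $1/4$.

    In each block, list the switching points of the last-layer neurons in order and with multiplicity, and cut at every $(k + 1)$st.
    This leaves at most $n / (k + 1) + 1 \le 2n / (k + 1)$ pieces per block, and at most $k$ neurons switch inside each piece.
    Intersecting these pieces with the unreachable $I_v$ gives at most $2 M n / (k + 1) + 2^p$ intervals.

    On one such interval, $S$ is an affine function plus a function with values in the span $V$ of at most $k$ output weights.
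    The subspace $V$ misses the open orthant of $v$.
    By separation, some nonzero functional $\xi$ vanishes on $V$ and is nonnegative on this orthant.
    Scale its coefficients to have absolute sum one.
    Then $\xi$ has norm one, $\xi S$ is affine on the interval, and $(\xi f)'' = \xi v = 1$.
    Lemma~\ref{lem:concave} gives
    \[
        E(f) \ge c_r 4^{-1/\tau} \left( \frac{2 M n}{k + 1} + 2^p \right)^{-2}.
    \]
    The lower bound follows, because $M n / N \to 1$, $c_r \ge c_1$, and $k + 1$ is at least a constant times $1 + p / \log n$.

    \emph{Upper bound.}
    Let $m := \lceil (l + 2) \log_2 n \rceil$, and let $X$ be the set of vectors
    \begin{equation}
        \label{eq:digits}
        w = \sum_{i=1}^m 2^{-i} w^{(i)}, \qquad w^{(i)} \in \{-1, 1\}^p.
    \end{equation}
    Every point of $[-1, 1]^p$ is within $2^{-m}$ of $X$.
    We construct one list that draws all of $X$.

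    Let $b$ be the largest integer with $(2b + 1)^b \le n^{1/4}$; it has order $\log n / \log \log n$.
    Divide the coordinates into $G := \lceil p / b \rceil$ groups of size at most $b$.
    For each group and each digit $i$, allow $R_i := n / (4 i^2 G)$ entries.
    The total allowance is less than $n / 2$.
    Since $G \le \sqrt{n}$, we have $R_i \ge n^{1/4}$ if $n_0$ is large.

    Fill this allowance with as many copies as possible of the set $Z$ of integer vectors that are supported on the group and have entries in $[-b, b]$.
    These copies occupy at least $R_i / 2$ entries.
    By Lemma~\ref{lem:draw}(b) and the inequality $(2b / (2b + 1))^b \ge 1/2$, each sign vector on the group is the sum of at least $|Z| / 4$ disjoint pairs from $Z$.
    The copies thus contain $T_i := \lceil R_i / 8 \rceil$ such pairs.
    Multiply these entries by $2^{-i} / T_i$, and apply Lemma~\ref{lem:draw}(a) in $L^\infty$.
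    Errors from different digits add, whereas different groups affect different coordinates.
    The combined list therefore draws every $w \in X$ with error
    \[
        \sum_{i=1}^m 2^{-i} T_i^{-2} = \O(G^2 / n^2).
    \]

    By~\eqref{eq:digits}, each $w \in X$ is also the sum of a sublist of the $2pm$ vectors obtained by multiplying the coordinate vectors by $\pm 2^{-i}$.
    If $n_0$ is large, then $n/2 + 2pm + p \le n - p$.
    Let $g$ be any continuous piecewise quadratic function with $g''$ taking values in $X$.
    By Lemma~\ref{lem:quadratic}, half of each of the first $l - 1$ layers and $n - p$ neurons of the last layer approximate $g$ with asymptotic error $\O(G^2 / N^2)$.
    The constant depends only on $l$.

    We approximate $f - g$ with the other halves of the first $l - 1$ layers, and carry the result with the last $p$ neurons.
    To do so, split these neurons equally among the terms of
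    \[
        f - g = (f - P) + (P - g_0) + (g_0 - g).
    \]
    Choose first a polynomial $P$ close to $f$ in $C^l$, and then a continuous piecewise quadratic $g_0$ with $g_0''$ uniformly close to $P''$.
    Since $n$ is fixed, Lemma~\ref{lem:coarse} at depth $l - 1$ lets us make the contribution of the first two terms to $\limsup N^2 E(f)$ at most one.
    We may also require $\|g_0''\|_\infty \le 1 + 2^{-m}$, and then choose $g$ with $\|g_0'' - g''\|_\infty \le 2^{1-m}$.
    By Lemma~\ref{lem:coarse}(a) with $d = 2$, the third term contributes $\O(n^2 p^{2l} 2^{-m}) = \O(1)$.
    Altogether, $\limsup N^2 E(f) = \O(G^2)$, and $G \le 1 + p / b$.
\end{proof}

\begin{remark}
    Both halves of the proof concern lists in which each desired vector can be recovered from many disjoint short sublists.
    This is the characteristic property of linear locally decodable codes \citep{Katz00}, of which \citet{Briet14} studied an approximate version over $\Reals$.
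    Lemma~\ref{lem:draw}(b) is an integer analog of the two-query decoding of the Hadamard code.
\end{remark}

\section{Example computations of the error}
\label{sec:examples}

Take $r = \infty$.
The functions $x^2 / 2$ and $g(x) = (x - 1/2) |x - 1/2| / 2$ have the same absolute second derivative, so splines with $N$ free knots approximate both with error asymptotic to $1 / (16 N^2)$.
Deep networks do equally well on the first.
For the second, let $n_l = 2T + 3 \ge 5$, and let $n_i \ge 8$ for $i < l$.
Lemmas~\ref{lem:signs} and~\ref{lem:quadratic}, with $T$ output weights of each sign, give the explicit bounds
\[
    \frac{1}{4} \prod_{i=1}^l (n_i + 2)^{-2}
    \le E(g) \le
    \frac{1}{4} (n_l - 3)^{-2} \prod_{i=1}^{l-1} (n_i - 7)^{-2}.
\]
A single inflection point thus costs half of the knots.

Networks and splines can even rank two targets in opposite orders.
For $x^3$, both constants equal $1/6$.
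For $(x - 1/2)^3$, the spline constant falls to $1/12$, whereas the network constant~\eqref{eq:law} rises to $1/3$.

Finally, consider the circle $f(x) = (\cos 2\pi x, \sin 2\pi x)$ with the Euclidean norm.
Under~\eqref{eq:widths},
\[
    \lim N^2 E(f) = \pi^2.
\]
The upper bound is Theorem~\ref{thm:vector}.
For the lower bound, divide $[0, 1]$ into $2J$ equal intervals, and apply Lemma~\ref{lem:signs} to each antipodal pair.
Take $\xi$ along $f''$ at one of the two midpoints, and take $\mu = 4\pi^2 \cos(\pi / (2J))$.
Some pair is divided into at most $M / J + 2$ subintervals, so
\[
    E(f) \ge \frac{\mu}{4 (M + 2J)^2 (n_l + 2)^2}.
\]
Letting the widths grow and then letting $J \to \infty$ gives the claim.

\section{Conclusion}
\label{sec:conclusion}

For smooth targets and wide layers, the bound of \citet{Chen16} measures the accuracy of a network to within a factor of two in the number of knots.
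With one output, the exact factor is determined by how the curvature of the target divides between its two signs.
With many outputs, the bound can overstate the capability of a network by a factor of order $p / \log n_l$.
Corollary~\ref{cor:size} also shows that nearly extremal networks arise naturally: the best fits to a function such as $e^x$ are among them.

These results concern the best possible weights, without limits on their size.
We have not quantified how quickly the limits are approached for general targets, and we make no claim that training finds such weights.
For a general curve with $p \ge 2$, we have not determined the constant within the range in Theorem~\ref{thm:vector}, nor shown that the limit exists.
The factor $\log \log n$ in Theorem~\ref{thm:outputs} also remains open, as does an analog of~\eqref{eq:law} for several inputs.

\end{document}
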